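# Safe Staleness: Which Epochs of ReLU GNN Training Can Run Asynchronously

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined GNN trainers such as Dorylus let vertices read stale values from their neighbors. Their convergence proofs need a continuous activation derivative, although the networks they train use ReLU. We ask which sets of epochs can run asynchronously if training is still to find Clarke critical points of the true loss.

The answer is exact. With two layers and fresh or cached backward messages, every set works. With three or more layers, if each backward message is consumed exactly once, a set works *if and only if it is not piecewise syndetic*. If backward messages are read from a cache, it works *if and only if it has upper Banach density zero*. Under exactly-once delivery, synchronizing a random 0.1% of the epochs therefore suffices, while synchronizing a periodic 99.9% does not. The failure needs only one stale edge and occurs on an open set of features, labels, and initial weights.

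## 1 Introduction

Dorylus [1] speeds up the training of graph convolutional networks (GCNs) [2] by letting `Gather` use activations that are a bounded number of epochs old. Its Theorem 1 bounds the mean squared gradient norm over $N$ epochs by $O(N^{-1/2})$. That theorem assumes a smooth loss, and the proof of its Lemma 2 treats the activation derivative $\sigma'$ as Lipschitz. ReLU networks generally satisfy neither condition. An arbitrarily small staleness error can flip a ReLU mask and change the gradient by a constant.

Dorylus also has a synchronous mode, so a natural remedy is to mix the two modes. We ask: *which epochs can be left asynchronous?* We call a set $\Omega$ of epochs *safe* if bounded training with small steps, asynchronous only in $\Omega$, always spends almost all its time near critical points (Definition 1).

***Results.*** Every set is safe for the two-layer GCN that Dorylus evaluates. For deeper networks, Theorem 1 characterizes the safe sets, and the answer depends on how backward messages are delivered. The table gives examples.

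| Asynchronous epochs | Share | Consumed exactly once | Cached |
|---|---|---|---|
| Perfect squares | 0 | safe | safe |
| Multiples of 1000 | 0.1% | **unsafe** | unsafe |
| Non-multiples of 1000 | 99.9% | unsafe | unsafe |
| Tenth-power-free integers | ≈99.9% | **safe** | unsafe |

Theorem 2 shows that random barriers at any positive rate suffice under exactly-once delivery. Theorem 3 shows that periodic barriers fail robustly on a 13-vertex graph. Synchronous training is known to avoid the artificial critical points of backpropagation almost surely [8, 9]. One stale read every $k$ epochs destroys this property, however large $k$ is.

***Key Takeaway.*** In the worst case, a deep ReLU pipeline needs recurring long runs of synchronous epochs. Their total share can be arbitrarily small, provided that backward messages are never dropped or reused.

## 2 Background

Let $\tilde A$ be the adjacency matrix of an undirected graph with self-loops, $D$ its degree matrix, and $\hat A=D^{-1/2}\tilde AD^{-1/2}$. An $L$-layer GCN computes

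$$H^{(0)}=X,\qquad Z^{(l+1)}=\hat AH^{(l)}W^{(l)},\qquad H^{(l)}=\sigma(Z^{(l)})\quad(0<l<L),$$

where $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1\{z>0\}$. The loss is $\mathcal L(W)=f(Z^{(L)})$ with $f$ real analytic, such as squared error or softmax cross-entropy. An *instance* consists of the graph, $X$, the widths $d_0,\dots,d_L$, and $f$.

The Clarke subdifferential $\partial\mathcal L(W)$ is the convex hull of the limits of gradients at points tending to $W$. It is compact and upper semicontinuous, and any null set may be excluded when taking the limits [15]. We call $W$ *critical* if $0\in\partial\mathcal L(W)$.

***Forward Pass.*** In epoch $t$, vertex $v$ computes

$$U^{(l)}_{v,t}=\sum_u\hat A_{vu}H^{(l)}_{u,t-\tau},\qquad Z^{(l+1)}_{v,t}=U^{(l)}_{v,t}W^{(l)}_t,\qquad H^{(l+1)}_{v,t}=\sigma(Z^{(l+1)}_{v,t}).$$

The delay $\tau\in\{0,\dots,S\}$ may depend on $t,l,u,v$.

***Backward Pass.*** Starting from $\Delta^{(L)}_t=\nabla f(Z^{(L)}_t)$, vertex $v$ sends its neighbors the message $E^{(l)}_{v,t}=\Delta^{(l+1)}_{v,t}(W^{(l)}_t)^T$. Then

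$$\Delta^{(l)}_{u,t}=\sigma'(Z^{(l)}_{u,t})\odot\sum_v\hat A_{vu}\sum_{t'\in I}E^{(l)}_{v,t'},\qquad g^{(l)}_t=(U^{(l)}_t)^T\Delta^{(l+1)}_t,$$

and $W_{t+1}=W_t-\gamma g_t$. The set $I=I(t,l,u,v)\subseteq[t-S,t]$ lists the messages consumed. We consider three rules.

- **Fresh:** $I=\{t\}$. Up to an $O(\gamma)$ term in $g_t$, this is the model analyzed in [1].
- **Queued:** each neighbor consumes each message exactly once, at most $S$ epochs late.
- **Cached:** $|I|=1$, so a message may be reused or skipped.

An epoch outside $\Omega$ is a *barrier*. In a barrier, all forward delays are zero, a cache returns the current message, and a queue is emptied, current message included.

A *run* is a sequence $W_{t_0},\dots,W_{t_0+N}$ produced by any admissible schedule. No read reaches back before $t_0$.

## 3 Overview

This section describes the mechanisms informally. The proofs are in Appendix A.

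***Stale masks can stop descent.*** Take two copies of the path 1–2–3 and three layers with scalar weights $(w,a,b)$. Choose features with $\hat AX=e_1$ on the first copy and $-e_1$ on the second, and use labels $Y$ and $-Y$. For $a>0$ the kinks cancel, and the squared error is the polynomial $\frac12\|abw\hat A^2e_1-Y\|^2+\frac12\|Y\|^2$.

Choose $Y$ so that $\lambda=-\hat AY$ satisfies $\hat A_{11}\lambda_1=2$ and $\hat A_{21}\lambda_2=-3$. Near $(0,1,1)$ the derivative in $w$ is about $2-3=-1$, so $w$ should increase through zero. Now let vertex 2 of the first copy read vertex 1 one epoch late. When $w$ first becomes positive, vertex 2 still sees zero input and blocks the term $-3$. The computed derivative is about $2$, and $w$ is thrown back.

***Isolated barriers need not help.*** The example above is fragile. The trap of Theorem 3 instead uses a coordinate that keeps oscillating across a kink. The previous epoch's activations then always differ from the current ones, even immediately after a barrier. An occasional stale read can use this difference to undo many synchronous steps.

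***Long runs of barriers do help.*** With exactly-once delivery, wrong masks alter the accumulated update only in directions normal to the nearby kinks. As a result, a long asynchronous stretch can raise the loss by only $O(\gamma)$ (Lemma 1). Away from critical points, a long enough run of barriers gains more than that.

***Caches can push along a kink.*** If two neighbors consume different histories of the same mask, the error acquires a tangential component. It can then accumulate in proportion to the number of asynchronous epochs.

## 4 Bounded Asynchrony with ReLU

### 4.1 Safe Sets

Even synchronous backpropagation can be wrong exactly on a kink. We call a run *regular* if ordinary backpropagation at each $W_t$ returns an element of $\partial\mathcal L(W_t)$. For almost every pair $(W_{t_0},\gamma)$, all schedules give regular runs (Proposition 2).

**Definition 1.** Fix a depth and a backward rule. A set $\Omega\subseteq\mathbb N$ is *safe* if for every instance and all $S,R,\varepsilon>0$ there are $\gamma_0,T>0$ with the following property. In every regular run contained in $\{\|W\|\le R\}$, with $\gamma\le\gamma_0$ and $N\gamma\ge T$, all but at most $\varepsilon N$ iterates lie within $\varepsilon$ of a critical point.

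This is a nonsmooth counterpart of the guarantee in [1], and it covers the step size $1/\sqrt N$ used there. The starting epoch is arbitrary, as it would be after a restart from a checkpoint.

We use two standard notions of size. The set $\Omega$ is *piecewise syndetic* if, for some $k$, there are arbitrarily long intervals in which every $k$ consecutive integers meet $\Omega$. Equivalently, $\Omega$ is *not* piecewise syndetic exactly when

> for every $k$ there is a $P$ such that any $P$ consecutive epochs contain $k$ consecutive barriers.

Let $M_P$ be the largest number of elements of $\Omega$ among $P$ consecutive integers. The *upper Banach density* of $\Omega$ is $\lim_P M_P/P=\inf_P M_P/P$.

### 4.2 Convergence Guarantee

**Theorem 1.**

*(a) If $L\le2$ and the rule is fresh or cached, every $\Omega$ is safe.*

*(b) If $L\ge3$ and the rule is fresh or queued, $\Omega$ is safe if and only if it is not piecewise syndetic.*

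*(c) If $L\ge3$ and the rule is cached, $\Omega$ is safe if and only if its upper Banach density is zero.*

*In (b) and (c), unsafe sets already fail with $S=1$.*

The tenth-power-free integers have density $1/\zeta(10)\approx0.999$. By the Chinese remainder theorem, their complement contains periodically recurring runs of every length. This gives the last row of the table.

**Theorem 2.** *Use the fresh or queued rule, at any depth. Fix $t_0$, and make each epoch a barrier independently with probability $p>0$. Suppose that the schedule does not depend on future coin tosses, and that the run is almost surely regular and contained in $\{\|W\|\le R\}$. Then the conclusion of Definition 1 holds in expectation, with $\gamma_0$ and $T$ depending also on $p$.*

### 4.3 A Robust Trap

**Theorem 3.** *Let $L\ge3$ and $k\ge1$, and take any widths with $d_0=4$, $d_1,d_2\ge2$, and $d_L=1$. Let the graph be the path 1–2–3–4–5 together with eight isolated vertices, and let $f(Z)=\frac12\|Z-Y\|^2$. There are a point $\bar W$, constants $\rho,c_0>0$, and a nonempty open set of triples $(X,Y,W_{t_0})$ for which the following hold.*

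1. *Every Clarke subgradient of $\mathcal L$ in the ball $B(\bar W,2\rho)$ has norm at least $c_0$. Synchronous training leaves this ball within $O(1/\gamma)$ epochs.*
2. *Let the backward rule be fresh. Suppose the only stale read is that vertex 2 sometimes uses the first-layer activation of vertex 1 from the previous epoch. If this happens at least once in every $k$ consecutive epochs after $t_0$, and $\gamma\le c_0$, then the run stays in $B(\bar W,\rho)$ for $c_0\gamma^{-2}$ epochs.*

Multiplying $f$ by a constant has the same effect as multiplying $\gamma$ by it. After such a rescaling, the trap lasts for the entire run with step size $1/\sqrt N$, for all large $N$.

## 5 Related Work

### 5.1 GNN Training with Stale Values

The analysis in [1] follows that of Chen, Zhu, and Song [3]. PipeGCN [4] adds stale backward messages and obtains the rate $O(N^{-2/3})$. DIGEST [5] and SNI-GNN [6] refresh stale values periodically. All of these analyses work within smooth optimization, where small activation errors imply small gradient errors.

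### 5.2 Nonsmooth Optimization

***Artificial critical points.*** Bolte and Pauwels describe backpropagation by conservative fields, whose zeros need not be Clarke critical [7]. They [8], and Bianchi, Hachem, and Schechtman [9], show that randomly initialized synchronous training avoids these extra zeros. Proposition 2 adapts their null-set idea. Theorem 3 shows that with stale activations, avoiding the null set is no longer enough. Kungurtsev et al. [10] treat asynchronous nonsmooth training with stale *weights*, where each update still estimates a subgradient at a single point.

***Descent estimates.*** Lewis and Tian [11] show that semialgebraic conservative fields differ from the Clarke subdifferential by normal vectors. This idea underlies Lemma 1. The closest estimates are those of Lai and Song [12], who bound the diameter of a subgradient sequence using its loss variation, and of Chzhen and Schechtman [13], who obtain rates for stationarity relative to a conservative field. Like them, we split a trajectory according to the kinks it approaches.

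Conservative stationarity does not exclude our traps. To reach Clarke criticality, we need an error of $O(\gamma)$ that does not grow with the window length and that holds under delays. Exactly-once delivery is related in spirit to error feedback [14].

## 6 Conclusion

For ReLU GCNs with at least three layers, we determined exactly which sets of epochs can run asynchronously under each of three backward rules. The results concern plain gradient descent with one update per epoch, as in the theorem of [1]. The positive results are asymptotic and give no explicit rate. The traps are constructed instances, and we have not tested whether they arise on benchmarks. For $L=2$ with the queued rule, our proof shows that the condition in (b) is sufficient, but we do not prove that it is necessary.

## A Full Proof

The argument has four parts.

1. Lemma 1: locally, the weights cannot move without lowering the loss, up to an error of $O(\gamma)$.
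2. Lemma 2: suitable windows of epochs lower the loss near every noncritical point. This gives sufficiency and Theorem 2.
3. Theorem 3: a trap built from stale activations, which gives necessity in (b).
4. A trap built from cached messages, which gives necessity in (c).

### A.1 Frozen Masks

A *unit* $j$ is a hidden layer together with a vertex and a channel. Its true pre-activation is $Z_j(W)$, and its true mask is $m_j(W)=\sigma'(Z_j(W))$. We write $m_t$ for the masks computed in epoch $t$.

For a 0/1 vector $m$, replace $\sigma$ at each unit $j$ by multiplication by $m_j$. This *frozen network* has polynomial pre-activations $Z^m_j$ and an analytic loss $\mathcal L^m$. Ordinary backpropagation returns $\nabla\mathcal L^{m(W)}(W)$.

In §§A.1–A.3, runs lie in $\mathcal B=\{\|W\|\le R\}$ and $\gamma\le1$. Implicit constants may depend on the instance, $S$, $R$, and a base point $\bar W$. They never depend on $\gamma$, the schedule, or the length of a run.

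**Proposition 1.**

*(i) All computed quantities are bounded. In particular, $\|g_t\|\le G$ for a constant $G$.*

*(ii) Every forward value computed or read in epoch $t$ is within $O(\gamma)$ of its true value at $W_t$.*

*(iii) Under the fresh rule, $g_t=\nabla\mathcal L^{m_t}(W_t)+O(\gamma)$.*

*(iv) If $L\le2$ and the rule is fresh or cached, each consumed message is within $O(\gamma)$ of the current one, and $g_t=\nabla\mathcal L^{m(W_t)}(W_t)+O(\gamma)$.*

*Proof.* Part (i) follows by induction over the layers, first forward and then backward. Hence $\|W_t-W_{t-\tau}\|\le SG\gamma$. Since $\sigma$ is Lipschitz, another forward induction gives (ii).

We have $H_{j,t}=m_{j,t}Z_{j,t}$. By (ii), the computed forward pass therefore satisfies the equations of the network frozen at $m_t$, up to $O(\gamma)$. The two backward passes use the same masks, which gives (iii).

If $L\le2$, any hidden unit reads only the constant features, so $m_t=m(W_t)$. The only messages are rows of $\nabla f(Z^{(2)}_t)(W^{(1)}_t)^T$, and these change by $O(\gamma)$ over $S$ epochs. This gives (iv). ∎

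**Proposition 2.** *For almost every $(W_{t_0},\gamma)$, every schedule gives a regular run.*

*Proof.* Let $\mathcal P$ be the finite set of polynomials $Z^m_j$ that are not identically zero. If none of them vanishes at $W$, induction over the layers shows that $m(\cdot)$ is constant near $W$. Backpropagation then returns the true gradient.

Fix $t$, and fix the masks and reads of all earlier epochs. There are finitely many choices. For each choice, $W_t=\Psi(W_{t_0},\gamma)$, where $\Psi$ is analytic everywhere and $\Psi(W,0)=W$. For $p\in\mathcal P$, the analytic function $p\circ\Psi$ is thus not identically zero, so its zero set is null. Take the countable union of these sets. ∎

### A.2 Lemma 1: Motion Lowers the Loss

A *stretch* $[s,t]$ consists of the iterates $W_s,\dots,W_t$ and the epochs $s,\dots,t-1$. We call it *balanced* if the rule is fresh or queued, or $L\le2$, or all its epochs are barriers.

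In a balanced stretch, the messages consumed along an edge and those sent along it have the same sum, up to $O(1+(t-s)\gamma)$. For queues, only the messages within $S$ epochs of an endpoint contribute to the difference. For caches with $L\le2$, use Proposition 1(iv).

Define

$$\mathcal D_c(s,t)=\mathcal L(W_t)-\mathcal L(W_s)+c\|W_t-W_s\|.$$

This quantity is subadditive under concatenation of stretches, and it is $O(\gamma)$ for a single epoch.

**Lemma 1.** *For each $\bar W\in\mathcal B$ there are $K,c,r_0>0$ with the following property. If $\gamma\le r\le r_0$, and a balanced stretch $[s,t]$ with $(t-s)r\le1$ lies in $B(\bar W,r)$, then $\mathcal D_c(s,t)\le K\gamma$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant on $\mathcal B$ for all $Z_j$. Let $C_0$ exceed both $\Lambda G$ and the constant in Proposition 1(ii). Call a unit *live* on a stretch if $|Z_j(W_i)|\le C_0\gamma$ at some iterate of the stretch. Every other unit has constant sign there, and its computed mask is correct.

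Let $V$ be the set of live units. Let $\mu$ be the mask that is zero on $V$ and correct elsewhere. Choose $r_0$ so small that units with $Z_j(\bar W)\ne0$ keep their sign and are never live. The frozen network $\mu$ then has the true forward values at $\bar W$.

Let $\Pi$ be the orthogonal projection onto $\{\nabla Z^\mu_j(\bar W):j\in V\}^\perp$, and put $\pi=\Pi\nabla\mathcal L^\mu(\bar W)$. There are finitely many pairs $(V,\mu)$. We can therefore choose $c_*\in(0,1]$ and $C$ such that, for all of them and all vectors $\xi$,

$$\|\pi\|^2\ge c_*\|\pi\|,\qquad \|\xi-\Pi\xi\|\le C\sum_{j\in V}|\langle\nabla Z^\mu_j(\bar W),\xi\rangle|.\tag{1}$$

*Step 1: tangential motion.* Take a substretch $[a,b]$, and put $n=b-a$ and $\xi=W_b-W_a$. Let a tilde denote a sum over its epochs. The weights and forward values are within $O(r)$ of those at $\bar W$, and $nr\le1$. By balance, the following identities hold up to $O(1)$:

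$$\tilde\Delta^{(L)}=n\nabla f(Z^{(L)}(\bar W)),\qquad \tilde g^{(l)}=(\hat AH^{(l)}(\bar W))^T\tilde\Delta^{(l+1)},$$

$$\tilde\Delta_j=\mu_j\big(\hat A^T\tilde\Delta^{(l+1)}(\bar W^{(l)})^T\big)_j\qquad\text{for } j\notin V\text{ in layer }l.$$

Since $\mu$ vanishes on $V$, these are the backpropagation equations at $\bar W$ for the function $n\mathcal L^\mu+\sum_{j\in V}\tilde\Delta_jZ^\mu_j$, with the coefficients $\tilde\Delta_j$ held fixed. Hence

$$\tilde g=n\nabla\mathcal L^\mu(\bar W)+\sum_{j\in V}\tilde\Delta_j\nabla Z^\mu_j(\bar W)+O(1).$$

Projecting gives

$$\Pi\xi=-n\gamma\pi+O(\gamma).\tag{2}$$

*Step 2: endpoints near all live kinks.* Put $\psi(i)=\max_{j\in V}|Z_j(W_i)|/\gamma$, with $\psi=0$ if $V$ is empty. Suppose $\psi(a),\psi(b)\le B$ for a constant $B$. In this step, implicit constants also depend on $B$.

By induction over the layers, the true network and the frozen network $\mu$ agree up to $O(\gamma)$ at $W_a$ and $W_b$. Taylor expansion with derivatives taken at $\bar W$ has error $O(r\|\xi\|)=O(\gamma)$. Therefore

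$$\langle\nabla Z^\mu_j(\bar W),\xi\rangle=O(\gamma)\quad(j\in V),\qquad \mathcal L(W_b)-\mathcal L(W_a)=\langle\nabla\mathcal L^\mu(\bar W),\xi\rangle+O(\gamma).$$

By (1) and (2), $\xi=-n\gamma\pi+O(\gamma)$. It follows that

$$\mathcal D_{c_*}(a,b)\le n\gamma\,(c_*\|\pi\|-\|\pi\|^2)+O(\gamma)\le O(\gamma).\tag{3}$$

*Step 3: induction on $|V|$.* If $V$ is empty, (3) proves the lemma. Suppose that $K$ and $c\le c_*$ work for stretches with fewer live units. Set $\ell=2K/c$ and $B=C_0+\Lambda(\ell+G)$.

Consider a substretch on which $\psi>B$ throughout. Cut it into pieces, ending each piece as soon as it has moved a distance of at least $\ell\gamma$ from its first iterate. A piece stays within $(\ell+G)\gamma$ of its first iterate. The unit attaining $\psi$ at that iterate is therefore not live on the piece, and the induction hypothesis applies.

Each completed piece has $\mathcal D_{c/2}\le K\gamma-c\ell\gamma/2=0$. The last piece has $\mathcal D_{c/2}\le K\gamma$. Thus $\mathcal D_{c/2}\le K\gamma$ on the whole substretch.

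If $\psi>B$ on all of $[s,t]$, we are done. Otherwise, let $a$ and $b$ be the first and last indices with $\psi\le B$. Apply (3) to $[a,b]$, and apply the preceding bound to $[s,a-1]$ and $[b+1,t]$ when these are nonempty. At most two single epochs remain, so $\mathcal D_{c/2}(s,t)\le K'\gamma$ for a constant $K'$. The number of units is finite, so the induction ends with fixed constants. ∎

### A.3 Lemma 2: Descent Windows

**Lemma 2.** *Assume case (a) of Theorem 1, or case (b) or (c) with the stated condition on $\Omega$. For each $\bar W\in\mathcal B$ and $\eta>0$ there are $P$, $\gamma_0$, and a neighborhood of $\bar W$ with the following property. In a regular run with $\gamma\le\gamma_0$, any $P$ consecutive epochs starting in the neighborhood raise the loss by at most $\eta P\gamma$.*

*If $\bar W$ is not critical, the choices can be made so that these epochs lower the loss by at least $\gamma$.*

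*Proof.* Take $K,c,r_0$ from Lemma 1. They do not depend on $P$. Once $P$ is chosen, we shrink the neighborhood and $\gamma_0$ so that the whole window lies in $B(\bar W,r)$, where $\gamma_0\le r\le\min(r_0,1/P)$.

Call an epoch *exact* if $g_t\in\partial\mathcal L(W_t)+O(\gamma)$. In (a), every epoch is exact. In (b), every barrier that follows a barrier is exact. In (c), every barrier is exact.

Suppose $\bar W$ is not critical. Separation and upper semicontinuity give a unit vector $e$ and $\kappa>0$ such that $\langle g_t,e\rangle\ge\kappa$ in all exact epochs, once $r$ is small enough.

In cases (a) and (b), all stretches are balanced, and $P\ge K/\eta$ gives the first claim. For the second, choose $k$ with $ck\kappa\ge6K+2$. Then choose $P$ so that every window contains $k$ consecutive exact epochs. These epochs move $W$ by at least $k\kappa\gamma$. Applying Lemma 1 before, during, and after them bounds the change in loss by

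$$(3K-ck\kappa)\gamma\le-\gamma.\tag{4}$$

In case (c), a window consists of at most $M_P=o(P)$ asynchronous epochs and at most $M_P+1$ balanced stretches. Subadditivity gives $\mathcal D_c\le o(P)\gamma$, which proves the first claim. Near a noncritical point, the displacement is at least $(\kappa P-o(P))\gamma$, which proves the second. ∎

**Proof of sufficiency in Theorem 1.** Let $F$ be the compact set of points in $\mathcal B$ at distance at least $\varepsilon/2$ from all critical points. Cover $F$ by finitely many neighborhoods from the second claim of Lemma 2, and let $P_1$ be their largest window length. Put $\eta=\varepsilon/(2P_1)$, and cover $\mathcal B$ by finitely many neighborhoods from the first claim. Let $P_2$ bound all the window lengths.

Divide the run into consecutive windows. Use a descent window when the current iterate is in $F$, and a window from the second cover otherwise. Stop when fewer than $P_2$ epochs remain. If $N_1$ descent windows are used, telescoping gives

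$$N_1\gamma\le\max_{\mathcal B}\mathcal L-\min_{\mathcal B}\mathcal L+\eta N\gamma.\tag{5}$$

When $GP_2\gamma\le\varepsilon/2$, all iterates in the other windows are within $\varepsilon$ of a critical point. The number of remaining iterates is at most

$$P_1N_1+P_2+1\le\varepsilon N/2+O(1/\gamma).$$

This is at most $\varepsilon N$ once $N\gamma$ is large enough. ∎

**Proof of Theorem 2.** Keep $k$ as in (4). Choose $P$ so that $P$ coin tosses contain $k+1$ consecutive barriers with probability at least $1/2$. A window always raises the loss by at most $K\gamma$. Conditionally on the past, a descent window therefore changes the loss by at most $(3K-ck\kappa/2)\gamma\le-\gamma$ in expectation.

The first claim of Lemma 2 needs no barriers under these rules. The windows start at bounded stopping times, so (5) holds with $\mathbb E N_1$ in place of $N_1$. The rest of the proof is unchanged. ∎

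### A.4 Instances with One Gating Channel

Both traps use squared error and the following construction. Let $L\ge3$, $d_0=d$, $d_1,d_2\ge2$, and $d_L=1$. Put $q=W^{(2)}\cdots W^{(L-1)}\in\mathbb R^{d_2}$ and

$$a=q_1W^{(1)}e_1,\qquad b=\sum_{i\ge2}q_iW^{(1)}e_i,\qquad \alpha=W^{(0)}a,\qquad\beta=W^{(0)}b.$$

Choose $\bar W^{(2)},\dots,\bar W^{(L-1)}$ entrywise positive. Choose $\bar W^{(1)}$ so that all its columns except the first are positive and $\bar a,\bar b$ are orthonormal.

Let $p_i\in\mathbb R^d$ be row $i$ of $D^{-1/2}\hat AX$, and let $n_i=\sum_j\tilde A_{ij}p_j$. We will provide a vector $\omega$, not parallel to $e_d$, with $p_i\cdot\omega>0$ for all $i$. For $h\in(0,1]$, set

$$\bar W^{(0)}=h\,(e_d\bar a^T+B\omega\bar b^T).$$

Here $B$ is independent of $h$ and large enough to make all first-layer pre-activations positive.

Near $(X,\bar W)$, every unit is strictly active except possibly those in channel 1 of layer 2. We call this unit at vertex $i$ its *gate*. The gate's pre-activation has the sign of $n_i\cdot\alpha$, and

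$$Z^{(L)}=\hat A^{L-2}D^{-1/2}\big(\sigma(n_i\cdot\alpha)+n_i\cdot\beta\big)_i .$$

Since $\bar\alpha=he_d$, only gates with $n_i\cdot e_d=0$ can switch near $\bar W$. For any setting $m$ of these gates, $\mathcal L^m=\Phi^m(\alpha,\beta)$ with $\Phi^m$ quadratic, and

$$\nabla\Phi^m(\bar\alpha,\bar\beta)=\sum_i\lambda_i\,(m_in_i,\;n_i),\qquad \lambda=D^{-1/2}\hat A^{L-2}\big(Z^{(L)}(\bar W)-Y\big).\tag{6}$$

The matrix $\hat A$ is symmetric, so its positive powers all have the same range. By choosing $X$ and $Y$, we can therefore prescribe each coordinate of $(p_i)_i$, and also $\lambda$, to be any vector in $D^{-1/2}\operatorname{range}\hat A$.

Finally, the graph includes $2d$ isolated vertices, called *anchors*. Their features form one basis inside $\{\xi:\xi\cdot\omega>0,\ \xi_d>0\}$ and another inside $\{\xi:\xi\cdot\omega>0,\ \xi_d<0\}$. Their vectors $(m_in_i,n_i)$ form a basis of $\mathbb R^{2d}$. Thus the anchors make every $\Phi^m$ strictly convex, and their labels can add any fixed vector to (6).

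### A.5 Proof of Theorem 3

*Step 1: the base instance.* Put $\nu=1/(100k)$, $M=\nu/4$, and $\theta=14/\nu$. On the path, $\ker\tilde A$ is spanned by $(1,-1,0,1,-1)$. The only constraint on the $p_i$ is therefore

$$2p_1-3p_2+3p_4-2p_5=0,$$

and the same constraint applies to $\lambda$. It is satisfied by

$$p_1=e_4-\theta e_2,\qquad p_2=e_1-p_1,\qquad p_3=e_2+e_3,$$

$$p_4=\tfrac15(3e_1-2e_3)-p_1,\qquad p_5=p_1-\tfrac35(e_1+e_3),$$

$$(\lambda_1,\dots,\lambda_5)=\big(M,\ -M,\ 0,\ 1+\nu,\ \tfrac12(5M+3+3\nu)\big).$$

With $\omega=(2,3,-2,1+3\theta)$, all five products $p_i\cdot\omega$ equal 1. Also,

$$n_1=e_1,\qquad n_2=e_1+e_2+e_3,\qquad n_4=e_2,\qquad n_5=-e_3,\qquad n_3\cdot e_4=-2.$$

So the gates that can switch are 1, 2, 4, and 5. Define

$$x=n_1\cdot\alpha,\qquad y=n_4\cdot\alpha,\qquad w=-n_5\cdot\alpha,\qquad z=(x,y,w).$$

The graph forces $n_1+n_4=n_2+n_5$. Hence $n_2\cdot\alpha=x+y+w$ for *all* features, including perturbed ones.

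Choose the anchor labels so that (6) vanishes in the coordinates $(\alpha_4,\beta)$ and has $z$-part

$$\varphi^m=\big(-\nu^2+M(m_1-m_2),\ \ \nu-(1+\nu)(1-m_4)-Mm_2,\ \ \nu-\lambda_5m_5-Mm_2\big).$$

*Step 2: there is no critical point.* We have

$$\varphi^m\cdot(1,M,M)\le-\nu^2/2+M\big[(m_1-m_2)-(1-m_4)-m_5\big].$$

The bracket is positive only when $(m_1,m_2,m_4,m_5)=(1,0,1,0)$. This is never a true mask, since it would require $x>0$, $y>0$, $w\ge0$, and $x+y+w\le0$.

Move $W^{(0)}$ in the fixed direction $(1,M,M,0)^T\bar a^T$. At $\bar W$, this moves $z$ with velocity $(1,M,M)$ and leaves $(\alpha_4,\beta)$ fixed. By continuity, every $\mathcal L^m$ with a true mask has derivative at most $-\nu^2/4$ in this direction on $B(\bar W,2\rho)$, provided that $\rho$ is small and the data are near the base instance. The bound passes to Clarke subgradients. It also makes every synchronous step advance by a fixed multiple of $\gamma$ in that direction. This proves part 1.

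*Step 3: local dynamics.* For data near the base instance, $(z,\alpha_4,\beta)$ is a linear coordinate system for $(\alpha,\beta)$. On $\{z=0\}$, all $\Phi^m$ agree with one strictly convex quadratic. Let $Q$ be its Hessian, and let $r$ be $(\alpha_4,\beta)$ minus its minimizer. The minimizer depends continuously on the data. For the base instance, $u=(z,r)$ vanishes at $\bar W$. In these coordinates,

$$\nabla_r\Phi^m=Qr+O(\|z\|).$$

Let $J$ be the Jacobian of $u(W)$, and let $\Gamma=JJ^T$. Proposition 1(iii) gives

$$W_{t+1}-W_t=-\gamma J^T\nabla\Phi^{m_t}(u_t)+O(\gamma^2),\qquad u_{t+1}-u_t=-\gamma\Gamma\nabla\Phi^{m_t}(u_t)+O(\gamma^2),\tag{7}$$

with $J$ and $\Gamma$ evaluated at $W_t$. At the base point, the $W^{(0)}$-block of $J$ has orthonormal rows, and the other blocks are $O(h)$. So $\Gamma(\bar W)\to I$ as $h\to0$, while $\varphi^m$ and $\theta$ stay fixed.

Gates 1, 4, and 5 are always computed correctly. In a stale epoch, gate 2 has the sign of

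$$n_2\cdot\alpha_t-p_1\cdot(W^{(0)}_t-W^{(0)}_{t-1})a_t,$$

where $(W^{(0)}_t-W^{(0)}_{t-1})a_t=\alpha_t-\alpha_{t-1}+O((h+\rho)\gamma)$.

First choose $h$ small. Then choose $\rho$, the data neighborhood, and the bound on $\gamma$ small. Writing $\pm\eta$ for an error of size at most $\eta$, we obtain the following while the run is in $B(\bar W,\rho)$.

- The eigenvalues of $\Gamma$ lie in $[1/2,2]$.
- Coordinatewise, $z_{t+1}-z_t=-\gamma(\varphi^{m_t}\pm\nu^2/4)$.
- In a stale epoch, gate 2 has the sign of $x_t+y_t+w_t+\theta(y_t-y_{t-1})\pm\gamma$.

From now on, implicit constants may depend on these choices, but they are uniform over the data neighborhood.

For a small $s>0$, consider starting points within $5s$ of $\bar W$ that satisfy

$$-4s<x<-2s,\qquad |y|,\ |w|,\ \|r\|<s.$$

These conditions define an open set of triples $(X,Y,W_{t_0})$. The set is nonempty: take the base data and subtract $3s\,e_1\bar a^T$ from $\bar W^{(0)}$. Assume $\gamma<s$. Steps 4 and 5 apply up to the first exit from $B(\bar W,\rho)$.

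*Step 4: the coordinates $z$ are trapped.* In this step, measure $x,y,w$ in units of $\gamma$.

The increment of $y$ lies in $[-2\nu,-\nu/2]$ when $y>0$, and in $[3/4,2]$ otherwise. The same bounds hold for $w$, with the cases $w\ge0$ and $w<0$. Both coordinates enter $[-2\nu,2]$ within $2s/(\nu\gamma)+1$ epochs and then stay there. The increment of $x$ has size at most $\nu/2$, so $x$ is still negative at that time.

From then on, a nonpositive value of $y$ is followed by a value of at least $1/2$. Nonpositive values of $y$ are therefore at least $1/(4\nu)=25k$ epochs apart.

When $x\le0$, it increases by at least $\nu^2/2$. When $x>0$, its increment is at most $2\nu^2-M(1-m_2)$. In a stale epoch with $0<x_t\le1$ and $y_{t-1}>0$, the expression determining gate 2 is at most

$$1+2+2-\theta\nu/2+1=-1,$$

so $m_2=0$.

Any $2k$ consecutive epochs contain two stale epochs, and at least one of them has $y_{t-1}>0$. If $0<x\le1$ throughout these epochs, the total increment of $x$ is therefore at most $4k\nu^2-M<0$.

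Every excursion into $x>0$ starts at a value of at most $\nu/2$. By induction over blocks of $2k$ epochs, it never exceeds $\nu/2+4k\nu^2<1$. Thus $x$ enters $[-1,1]$ within $O(s/\gamma)$ epochs and stays there. In the original units,

$$\sup_t\|z_t\|=O(s),\qquad\gamma\sum_t\|z_t\|=O(s+N\gamma^2).\tag{8}$$

*Step 5: the other coordinates do not escape.* Put $\hat r=r-\Gamma_{rz}\Gamma_{zz}^{-1}z$. Let $\Sigma=\Gamma_{rr}-\Gamma_{rz}\Gamma_{zz}^{-1}\Gamma_{zr}$, whose eigenvalues lie in $[1/2,2]$. This change of variable eliminates $\nabla_z\Phi^{m_t}$ from (7). Since $\Gamma$ changes by $O(\gamma)$ per epoch,

$$\hat r_{t+1}=(I-\gamma\Sigma_tQ)\hat r_t+O(\gamma\|z_t\|+\gamma^2).$$

In the norm $\|Q^{1/2}\cdot\|$, the matrix $I-\gamma\Sigma_tQ$ contracts by a factor of $1-c'\gamma$ for some $c'>0$. Hence (8) also holds for $\hat r$, and therefore for $u$.

Finally, put $J^+=J^T\Gamma^{-1}$. By (7),

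$$W_{t+1}-W_t=J^+(W_t)(u_{t+1}-u_t)+O(\gamma^2).$$

So $W-J^+(W)u(W)$ changes by $O(\gamma\|u_t\|+\gamma^2)$ per epoch. Summing gives $\|W_t-\bar W\|=O(s+N\gamma^2)$, including at a first exit time. For small enough $s$ and $c_0$, and $N\le c_0\gamma^{-2}$, this bound is below $\rho$. Thus no exit occurs. ∎

### A.6 Proof of Necessity in Theorem 1

**Part (b).** Let $\Omega$ be piecewise syndetic with parameter $k$, and take an instance from Theorem 3. Given $\gamma_0$ and $T$, use Proposition 2 to choose a start in the open set and a step size $\gamma\le\min(\gamma_0,c_0)$ for which all runs are regular and $N=\lceil T/\gamma\rceil\le c_0\gamma^{-2}$.

Place the run in an interval where every $k$ consecutive epochs meet $\Omega$. Make the stale read in every epoch of $\Omega$ after $t_0$. All iterates then remain at distance at least $\rho$ from every critical point. The fresh rule is a special case of the queued rule, so $\Omega$ is unsafe for both. ∎

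**Part (c).** Let $\Omega$ have upper Banach density $\delta>0$. Put $\nu=\delta/32$ and $\eta=\nu/4$.

*Step 1: the instance.* Use §A.4 with $d=3$, $h=1$, and $\omega=(0,3,1)$. The graph consists of the paths 1–2–3 and 1′–2′–3′, an isolated vertex 0, and six anchors. Here $\hat A$ is invertible. Take

$$p_1=p_{1'}=e_3+\tfrac12e_1,\qquad p_3=p_{3'}=e_3-\tfrac12e_1,\qquad p_2=p_{2'}=e_2-2e_3,\qquad p_0=e_2.$$

Put $x=\alpha_1$ and $y=\alpha_2$. Only gates 0, 2, and 2′ can switch. We keep all forward reads fresh, so these gates share the mask $m=\mathbf 1\{y>0\}$.

Set $\lambda_2=1$, $\lambda_{2'}=-1$, and $\lambda_0=2+\nu$, with $\lambda_i=0$ at the ends of the paths. Choose the anchor labels so that

$$\nabla\mathcal L^m(\bar W)=-\tfrac\delta8\nabla x+\big((2+\nu)m-1-\nu\big)\nabla y.$$

Here and below, $\nabla x$ and $\nabla y$ are evaluated at $\bar W$. Since $e_1^T\bar W^{(0)}=0$, the only nonzero block of $\nabla x$ is $e_1\bar a^T$. Thus $\nabla x$ is a unit vector orthogonal to $\nabla y$. Near $\bar W$, the derivative of $\mathcal L$ along $\nabla x$ is close to $-\delta/8$, so a small ball $B(\bar W,2\rho)$ contains no critical point.

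*Step 2: cached messages push along the kink.* Up to $O(\|W_t-\bar W\|+\gamma)$, the layer-1 message from $i$ to $j$ contributes $\lambda_ip_j(m_i\bar a+\bar b)^T$ to $g^{(0)}_t$. The mask $m_i$ is taken at the time the message was sent.

Call an epoch $t\in\Omega$ *usable* if $t>t_0$ and $m_t\ne m_{t-1}$. In such an epoch, let vertices 1 and 3′ reuse the previous layer-1 messages of 2 and 2′. This adds

$$(m_{t-1}-m_t)(p_1-p_{3'})\bar a^T=(m_{t-1}-m_t)\,e_1\bar a^T$$

to $g_t^{(0)}$. Using vertices 3 and 1′ instead reverses the sign. The schedule can therefore add $\nabla x$ to $g_t$ in any usable epoch.

Let it do so exactly when the epoch is usable and $x_t>0$, and let $\chi_t\in\{0,1\}$ indicate these epochs. Then

$$g_t=(\chi_t-\delta/8)\nabla x+\big((2+\nu)m_t-1-\nu\big)\nabla y+O(\|W_t-\bar W\|+\gamma).\tag{9}$$

Choose $\rho$ and $\gamma$ small. While the run is in $B(\bar W,\rho)$, the increment of $x$ is $\gamma(\delta/8-\chi_t\pm\eta)$. In units of $\gamma\|\nabla y\|^2$, the increment of $y$ is $-1\pm\eta$ when $y>0$, and $1+\nu\pm\eta$ otherwise.

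*Step 3: many epochs are usable.* Start within $\gamma^2$ of $\bar W$. In the units above, $y$ stays in $[-1-\eta,\,1+\nu+\eta]$, and every nonpositive value is followed by a positive one.

The mask can repeat only after a value above $1-\eta$, and the next value is then at most $2\nu$. Between repetitions, successive positive values grow by at most $2\nu$. Repetitions are therefore at least $1/(4\nu)$ epochs apart.

Fix an integer $n$, and take $P$ so large that $M_P\le\delta(1+1/(2n))P$. Choose $nP$ consecutive epochs containing at least $\delta nP$ elements of $\Omega$, and divide them into $n$ blocks of length $P$. Each block contains at least $\delta nP-(n-1)M_P\ge\delta P/2$ elements of $\Omega$. For large $P$, each block thus has at least

$$\delta P/2-4\nu P-2\ge\delta P/4$$

usable epochs.

*Step 4: the run stays near $\bar W$.* In one block, $x$ can rise by at most $3\delta\gamma P/16$. If $x>0$ throughout the block, the usable epochs subtract at least $\delta\gamma P/4$, so $x$ decreases overall. When $x\le0$, it increases. Therefore $|x_t|+|y_t|=O(\gamma P)$ in the original units.

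Let $W^\perp_t$ be the component of $W_t-\bar W$ orthogonal to $\nabla x$ and $\nabla y$. For small $\rho$,

$$\|W_t-\bar W\|=O(|x_t|+|y_t|+\|W^\perp_t\|).$$

By (9), $\|W^\perp_t\|$ grows by at most $O(\gamma\|W^\perp_t\|+\gamma^2P)$ per epoch.

Given $T$, put $N=nP$ and take $\gamma\in[T/N,2T/N]$. The discrete Grönwall inequality gives, up to and including a first exit,

$$\|W_t-\bar W\|\le C_T\,\gamma P\le2TC_T/n,$$

where $C_T$ does not depend on $n$ or $P$. Choose $n$ so that this bound is below $\rho$, and then choose $P$ so large that $\gamma\le\gamma_0$. By Proposition 2, the start and step size can also be chosen to make the run regular.

All iterates of this run remain at distance at least $\rho$ from every critical point. Since $T$ and $\gamma_0$ were arbitrary, $\Omega$ is unsafe. ∎
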